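\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\QEDA}{\hfill\ensuremath{\square}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}

\title{Competitive online distributed algorithms for monotone mixed equilibrium problems with full information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how well a network can follow approximate solutions of a time-varying monotone mixed equilibrium problem with coupled inequality constraints. The $n$ agents choose points in a compact convex subset of $\R^m$, then learn their local Lipschitz bifunctions and constraint functions, which they may forward over a $U$-strongly connected digraph. A decision is charged its resolvent residual, a nonconvex loss that controls the equilibrium gap and the constraint violation. The offline benchmark is the best path, charged its residuals plus its length. First, a randomized algorithm is given whose expected cost is at most $1+mnU$ times the benchmark, for every horizon. Given budgets $\cL>0$ for the residuals of a path and $\cP\ge2$ for its length, the regret is at most $2\sqrt{mnU\cL\cP}+mnU\cP$. For $m\ge2$, both bounds are optimal up to absolute constants. Second, we show what a horizon-free ratio requires. It is impossible without monotonicity, and for $m\ge5$ it is impossible for deterministic algorithms. A ratio polynomial in $m$ needs exponentially long messages and, unless $\mathrm{NP}=\mathrm{RP}$, superpolynomial computation.
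\end{abstract}

\section{Introduction}

An equilibrium problem asks for a point $x$ of a convex set $\cX$ such that $f(x,y)\ge0$ for every $y\in\cX$ \cite{BO}. Convex minimization, zero-sum games and variational inequalities all take this form. When $f$ is a sum of bifunctions held by different agents, one speaks of a mixed equilibrium problem (MEP). Xu, Lu, Wang and Zhu \cite{XLWZ} introduced the online version, in which the bifunctions and the coupled constraints change with time and are disclosed only after each decision. Under strict monotonicity, their primal-dual method has dynamic regret $\mathcal O(T^{1+a-2b}+T^a\Theta_T)$ for $0<b<a<\min\{1,2b\}$. Here $\Theta_T$ is the length of the path traced by the exact solutions.

This path length is also the usual measure of difficulty in online distributed optimization \cite{Yi}, online games \cite{LLW,ZZLZ} and time-varying variational inequalities \cite{HSG}. However, it is fragile. The exact solutions of ill-conditioned problems can jump at every step while a single point nearly solves all of them (see Example 1). Anagnostides et al.\ \cite{APFS} therefore measured the variation of \emph{approximate} equilibria, charging a path both its length and its errors. Their bounds concern squared gaps and also involve the variation of the payoffs. Other recent regret bounds for time-varying min-max problems use curvature conditions \cite{VB}. It is natural to ask for much more: can the agents' total error stay within a constant factor of the cost of the best path, with no dependence on the horizon?

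For convex minimization, the answer is yes. It follows from the solution of the convex function chasing problem \cite{AGGT,Sellke}, where Sellke's algorithm has ratio $m+1$ in $\R^m$. That algorithm averages many candidate points, so it relies on the convexity of the loss. For monotone equilibrium problems averaging fails, since the midpoint of two points with error $\varepsilon^2$ can have error $\varepsilon$ (see Example 2). General tools for nonconvex Lipschitz losses do apply, but their guarantees grow with $T$. Perturbed leaders have static regret of order $\sqrt T$ \cite{SN}, and the task system algorithm of \cite{BCLL}, run on a fine net, has ratio $\mathcal O(m^2\log^2T)$ for a single agent.

In this paper, the question is settled for monotone MEPs when errors are measured by the resolvent residual. As in the formulation of \cite{XLWZ}, each agent learns its local functions after deciding, and the agents do not pay for their own movement. Unlike the algorithms of \cite{XLWZ}, ours forwards whole functions and solves nonconvex subproblems. The contributions are as follows.

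1) We give a randomized algorithm with competitive ratio $1+mnU$ on $U$-strongly connected digraphs with $n$ agents (Theorem \ref{T1}). The factor on the errors of the benchmark can be lowered to $1+\delta$ for any $\delta>0$, and a high probability version holds. The data must be Lipschitz, and the global bifunction must be monotone on the feasible set. We need no strict monotonicity, no Slater condition and no bound on the variation of the data. The key step is a stability inequality for randomly tilted minimization (Lemma \ref{key}), in which monotonicity replaces convexity through the divergence theorem.

2) For $m\ge2$, we prove a matching lower bound (Theorem \ref{T2}). Against paths with total residual at most $\cL>0$ and length at most $\cP\ge2$, the minimax regret over all horizons and graphs is of order
\[
\sqrt{mnU\cL\cP}+mnU\cP ,
\]
with no logarithmic gap. In particular, the best competitive ratio is of order $mnU$.

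3) We show that the resources used by the algorithm are needed (Theorems \ref{T3} and \ref{T4}). For $m\ge5$, deterministic algorithms lose a factor of order $\sqrt T$, whereas for convex losses randomization is of no use. Without monotonicity, no horizon-free ratio exists even on an interval. A ratio polynomial in $m$ requires exponentially long messages, and it cannot be attained in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.

The problem is stated in Section \ref{s2}. The algorithm and its guarantee appear in Section \ref{s3}, and the lower bounds in Section \ref{s4}. Section \ref{s5} contains two examples, and Section \ref{s6} concludes. Proofs are collected in the Appendix.

\emph{\textbf{Notations.}} The Euclidean norm is $\|\cdot\|$, the projection onto a closed convex set $K$ is $\Pi_K$, and $[\cdot]_+$ is the componentwise positive part. The $j$th coordinate of $x\in\R^m$ is $x^j$. We write $x=(x',x^m)$ with $x'\in\R^{m-1}$, and $e_m$ is the last coordinate vector. The symbols $\E_{\mathbb B}$ and $\E_{\mathbb S}$ denote averages over $\theta$ uniform in the unit ball and on the unit sphere of $\R^m$, respectively.

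\section{Problem formulation}\label{s2}

\subsection{Basic graph theory}

Let $\mathcal G(t)=(\mathcal V,\mathcal E(t))$, $t=1,2,\dots$, be digraphs on $\mathcal V=\{1,\dots,n\}$, where $n\ge2$. At the end of time $t$, messages are sent simultaneously along the edges in $\mathcal E(t)$.

\begin{assumption}\label{a1}
The graph is $U$-strongly connected. That is, for every integer $k\ge0$, the edges in $\mathcal E(kU+1)\cup\dots\cup\mathcal E((k+1)U)$ form a strongly connected digraph on $\mathcal V$.
\end{assumption}

Throughout, we put $\tau=nU$.

\begin{lemma}\label{flood}
Under Assumption \ref{a1}, suppose that an agent learns an item at time $t$ and that all informed agents keep forwarding it. Then every agent knows the item before time $t+\tau$.
\end{lemma}
\textbf{Proof.} See Appendix A. \QEDA

\subsection{Online MEPs with approximate solutions as benchmarks}

Let $\Omega\subset\R^m$ be compact and convex with diameter $D>0$, and let $x_0\in\Omega$ be a common initial point. At time $t$, agent $i$ chooses $x_i(t)\in\Omega$. It then learns the functions $f_i^t:\Omega\times\Omega\to\R$ and $g_i^t:\Omega\to\R^h$. With $f^t=\sum_if_i^t$, $g^t=\sum_ig_i^t$ and $\cX^t=\{x\in\Omega:g^t(x)\le0\}$, the MEP at time $t$ is
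\begin{equation}\label{mep}
\text{find }x_t^*\in\cX^t\text{ such that }f^t(x_t^*,y)\ge0\text{ for all }y\in\cX^t .
\end{equation}

\begin{assumption}\label{a2}
For all $i$ and $t$:\\
(i) $f_i^t(x,x)=0$, and $f_i^t(x,\cdot)$ is convex and continuous, for every $x\in\Omega$;\\
(ii) the components of $g_i^t$ are convex, and $\cX^t$ is nonempty;\\
(iii) $g_i^t$ and $f_i^t(\cdot,y)$, $y\in\Omega$, are $L$-Lipschitz;\\
(iv) $f^t(x,y)+f^t(y,x)\le0$ for all $x,y\in\cX^t$.
\end{assumption}

These conditions are weaker than Assumptions 2 and 3 of \cite{XLWZ}. The next lemma is the standard result on resolvents of monotone bifunctions, applied to $f^t$ on $\cX^t$.

\begin{lemma}[\cite{BO,CH}]\label{res}
Under Assumption \ref{a2}, for every $x\in\R^m$ there is a unique point $z=J^t(x)\in\cX^t$ such that
\begin{equation}\label{J}
f^t(z,y)+\langle z-x,y-z\rangle\ge0\quad\text{for all }y\in\cX^t .
\end{equation}
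The fixed points of $J^t$ are the solutions of (\ref{mep}). Moreover, $J^t$ is firmly nonexpansive, that is,
$\|J^t(x)-J^t(y)\|^2\le\langle J^t(x)-J^t(y),x-y\rangle$ for all $x,y$.
\end{lemma}

For $x\in\Omega$, define
\[
R^t(x)=x-J^t(x),\qquad r^t(x)=\|R^t(x)\|,\qquad \Gap^t(x)=\max_{y\in\cX^t}\{-f^t(x,y)\}.
\]
We call $r^t$ the \emph{residual}. It takes values in $[0,D]$ and vanishes exactly at the solutions of (\ref{mep}), which exist by Brouwer's theorem.

\begin{lemma}\label{prop}
Under Assumption \ref{a2}, for all $x,y\in\Omega$:\\
(i) $\Gap^t(x)\le(nL+D)\,r^t(x)$ and $\|[g^t(x)]_+\|\le nL\,r^t(x)$;\\
(ii) $(r^t(x)-r^t(y))^2\le\langle R^t(x)-R^t(y),x-y\rangle$;\\
(iii) if $f^t(x,y)=\langle F(x),y-x\rangle$ with an $\ell$-Lipschitz $F$, then $r^t(x)$ and the natural residual $\|x-\Pi_{\cX^t}(x-F(x))\|$ differ by a factor of at most $1+\ell$.
\end{lemma}
\textbf{Proof.} See Appendix B. \QEDA

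The cost of agent $i$ is its cumulative residual
\[
\cC_{i,T}=\sum_{t=1}^Tr^t(x_i(t)).
\]
For a path $u=(u_1,\dots,u_T)\in\Omega^T$, with $u_0=x_0$, put
\[
\cL_T(u)=\sum_{t=1}^Tr^t(u_t),\qquad \cP_T(u)=\sum_{t=1}^T\|u_t-u_{t-1}\|.
\]
The regret against $u$ is $\cC_{i,T}-\cL_T(u)$, and the offline benchmark is
\[
\OPT_T=\min_{u\in\Omega^T}\{\cL_T(u)+\cP_T(u)\}.
\]

\begin{remark}\label{rem1}
Choosing $u_t=x_t^*$ gives $\OPT_T\le D+\Theta_T$, where $\Theta_T=\sum_{t<T}\|x_{t+1}^*-x_t^*\|$. By Lemma \ref{prop}(i), the two performance measures of \cite{XLWZ} satisfy
\[
-\sum_{t=1}^Tf^t(x_i(t),x_t^*)\le(nL+D)\,\cC_{i,T},\qquad
\Big\|\Big[\sum_{t=1}^Tg^t(x_i(t))\Big]_+\Big\|\le nL\,\cC_{i,T}.
\]
Unlike these measures, $\cC_{i,T}$ does not allow errors at different times to cancel.
\end{remark}

\begin{definition}
An algorithm is $\rho$-competitive if $\E\,\cC_{i,T}\le\rho(1+\OPT_T)$ for all $i$, all $T$ and all sequences of problems that are fixed in advance and satisfy Assumption \ref{a2}.
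\end{definition}

\begin{problem}
Decide whether there is a $\rho$-competitive online distributed algorithm with $\rho$ independent of $T$. If so, find the best ratio and the best regret.
\end{problem}

\section{Online distributed strategy involving random perturbations}\label{s3}

\subsection{The design of online distributed algorithm}

The agents forward all pairs $(f_j^s,g_j^s)$ known to them from the last $\tau$ steps. By Lemma \ref{flood}, every agent knows $r^{t-\tau}$ when it decides at time $t$. For a parameter $\eta>0$, each agent can therefore form the continuous functions
\begin{equation}\label{W}
W^t(x)=\begin{cases}\|x-x_0\|,&1\le t\le\tau,\\[2pt]
\displaystyle\min_{v\in\Omega}\big\{W^{t-\tau}(v)+\eta\,r^{t-\tau}(v)+\|x-v\|\big\},&t>\tau.\end{cases}
\end{equation}
Thus $W^t(x)$ is the least cost of a path that serves the problems at times $\dots,t-2\tau,t-\tau$ and then moves to $x$. Agent $i$ draws $\theta_i^t$ uniformly from the unit ball and chooses
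\begin{equation}\label{alg}
x_i(t)\in\arg\min_{x\in\Omega}\big\{W^t(x)-\langle\theta_i^t,x\rangle\big\}.
\end{equation}

The environment may react to earlier decisions, but it does not see the current random draw.

\begin{assumption}\label{a3}
Let $\mathcal F_t$ be generated by the problems up to time $t$ and the draws before time $t$. Then each $\theta_i^t$ is independent of $\mathcal F_t$.
\end{assumption}

\begin{remark}
For $m=1$ and without delay, the rule (\ref{alg}) is essentially the randomly biased greedy rule of Andrew et al.\ \cite{And}, a dynamic form of following the perturbed leader \cite{KV}. The mean of the point in (\ref{alg}) is Sellke's functional Steiner point \cite{Sellke}. The analyses in \cite{And,Sellke} are for convex losses. Splitting time into $\tau$ interleaved subsequences is the device of \cite{WO}. If the agents share a random seed and use the same draws, their decisions coincide almost surely.
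\end{remark}

\subsection{The competitive analysis}

The decision at time $t$ is made before $r^t$ is known. The next lemma bounds its expected residual by the increase that $r^t$ later causes in the tilted minimum. Neither $W$ nor $r$ is assumed to be convex.

\begin{lemma}\label{key}
Let $W,r:\Omega\to\R$ and $R:\Omega\to\R^m$ be continuous, and suppose that
\begin{equation}\label{dom}
\|R(x)\|\le r(x),\qquad (r(x)-r(y))^2\le\langle R(x)-R(y),x-y\rangle\quad\text{for all }x,y\in\Omega .
\end{equation}
Put $\Phi_s(\theta)=\min_{x\in\Omega}\{W(x)+s\,r(x)-\langle\theta,x\rangle\}$. For almost every $\theta$, the minimum for $s=0$ is attained at a unique point $x(\theta)$. For every $\eta>0$,
\begin{equation}\label{keyineq}
\E_{\mathbb B}\,r(x(\theta))\le\frac1\eta\,\E_{\mathbb B}[\Phi_\eta-\Phi_0]+m\,\E_{\mathbb S}[\Phi_\eta-\Phi_0].
\end{equation}
\end{lemma}
\textbf{Proof.} See Appendix C. \QEDA

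By Lemma \ref{prop}(ii), the residual of a monotone problem satisfies (\ref{dom}). The two averages in (\ref{keyineq}) are the potentials used in \cite{Sellke}, and they telescope over time. This yields the main result.

\begin{theorem}\label{T1}
Under Assumptions \ref{a1}--\ref{a3}, let $\delta>0$, run (\ref{W})--(\ref{alg}) with $\eta=\delta/m$, and put
\[
\mathcal B_T=\min_{u\in\Omega^T}\Big\{(1+\delta)\,\cL_T(u)+\Big(1+\frac1\delta\Big)mnU\,\cP_T(u)\Big\}.
\]
Then $\E\,\cC_{i,T}\le\E\,\mathcal B_T$ for all $i$ and $T$. Moreover, for every $i$, $\lambda\in(0,1]$ and $\nu\in(0,1)$, with probability at least $1-\nu$,
\begin{equation}\label{hp}
\cC_{i,T}\le(1+\lambda)\,\mathcal B_T+\frac D\lambda\ln\frac1\nu\quad\text{for all }T\ge1 .
\end{equation}
In particular, for a sequence of problems fixed in advance:\\
(i) if $\delta=mnU$, then $\E\,\cC_{i,T}\le(1+mnU)\,\OPT_T$;\\
(ii) if $\cL,\cP>0$ are given and $\delta=\sqrt{mnU\cP/\cL}$, then every path with $\cL_T(u)\le\cL$ and $\cP_T(u)\le\cP$ satisfies
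\[
\E\,\cC_{i,T}-\cL_T(u)\le2\sqrt{mnU\cL\cP}+mnU\cP .
\]
\end{theorem}
\textbf{Proof.} See Appendix D. \QEDA

\begin{remark}
Fix $m,n,U,L$ and $D$. By Remark \ref{rem1} and (\ref{hp}), the dynamic regret and the violation of \cite{XLWZ} are both $\mathcal O(\OPT_T+\ln\frac1\nu)$ with probability at least $1-\nu$. Once functions can be forwarded, the weaker bound $\mathcal O(1+\Theta_T)$ is easy, since an agent can play $x^*_{t-\tau}$ when solutions are unique. The content of Theorem \ref{T1} is the comparison with all paths of approximate solutions.
\end{remark}

\section{Lower bounds for online distributed strategies}\label{s4}

\subsection{The design of hard problems}

In this section $x_0=0$ and $g_i^t=0$. At each time, one agent holds a bifunction $\langle F(x),y-x\rangle$ and the others hold the zero bifunction. This agent is agent 1 unless stated otherwise. We call $F$ the \emph{operator} of the problem. Algorithms may know the horizon and the graphs.

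Let $m\ge2$ and $\Omega=\Omega'\times[-1,1]$, where $\Omega'\subset\R^{m-1}$ is compact and convex. When $\Omega'$ is the unit ball, we write $\Omega=\Omega_m$. For a convex function $\psi$, consider the operator
\[
F_\psi(x)=x-\arg\min_{z\in\Omega}\{\psi(z)+\tfrac12\|z-x\|^2\},
\]
which is monotone and $1$-Lipschitz. We use two choices of $\psi$. The \emph{set problem} of a nonempty closed convex set $K\subseteq\Omega$ uses the indicator function of $K$. The \emph{trap problem} with parameters $(\omega,\sigma,\varepsilon)$ uses
\[
\psi(x)=\max\{\sigma\varepsilon x^m,\ \varepsilon^2(\omega(x')-1)\},
\]
where $\omega:\R^{m-1}\to\R$ is convex, $\sigma\in\{-1,1\}$ and $\varepsilon\in(0,1]$.

\begin{lemma}\label{trap}
(i) The set problem has $r(x)\ge\frac12\dist(x,K)$ on $\Omega$, and $r=0$ on $K$.\\
(ii) In the trap problem, if $\omega(x')\le0$ and $\sigma x^m\ge0$, then $r(x)\ge\varepsilon/2$ and $\Gap(x)\ge\varepsilon$.\\
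(iii) In the trap problem, $r(x)\le\|w\|$ for every $w\in\partial\psi(x)$. In particular, if $v\in\Omega'$, $\omega(v)=1$ and $w'\in\partial\omega(v)$, then $r((v,0))\le\varepsilon^2\|w'\|$.
\end{lemma}
\textbf{Proof.} See Appendix E. \QEDA

A trap thus charges order $\varepsilon$ inside a convex region, but only order $\varepsilon^2$ at points around it. We will place such points at the following vectors.

\begin{lemma}\label{code}
For $m\ge2$, there is a set $\cU$ of $2^{m-1}$ unit vectors in $\R^{m-1}$ with pairwise distances at least $1/4$. Distinct $v,w\in\cU$ satisfy $\langle v,w\rangle\le31/32$. If $\|x'\|\le1$, at most one $v\in\cU$ has $\langle v,x'\rangle>127/128$.
\end{lemma}
\textbf{Proof.} See Appendix F. \QEDA

\subsection{The analysis of lower bounds}

We first show that Theorem \ref{T1} is optimal, even with unlimited communication and computation.

\begin{theorem}\label{T2}
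There is an absolute constant $c>0$ with the following property. Let $m,n\ge2$, $U\ge1$, $\cL>0$, $\cP\ge2$ and $\Omega=\Omega_m$. There are a $U$-strongly connected graph and a horizon $T$ such that, for every randomized algorithm, some fixed sequence of monotone $2$-Lipschitz operators and some path $u$ satisfy $\cL_T(u)\le\cL$, $\cP_T(u)\le\cP$ and
\[
\E\,\cC_{n,T}-\cL_T(u)\ge c\big(\sqrt{mnU\cL\cP}+mnU\cP\big).
\]
In particular, a $\rho$-competitive algorithm on this graph has $\rho\ge c\,mnU/2$.
\end{theorem}
\textbf{Proof.} See Appendix G. \QEDA

\begin{remark}
For fixed $n$ and $U$, the proof forces a ratio of order $m$ within $T=\mathcal O(m^2)$ steps. For nonnegative convex $1$-Lipschitz losses, the Euclidean bound of \cite{Sellke} gives the ratio $\mathcal O(\sqrt{m\log T})$. Hence residuals of monotone problems are strictly harder than convex losses.
\end{remark}

For convex losses, replacing a random decision by its mean never hurts. For monotone MEPs, the next theorem shows that determinism has a polynomial price. Part (i) is a routine estimate for running fixed-point iterations (compare \cite{Sim}), included to show that part (ii) is sharp.

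\begin{theorem}\label{T3}
(i) Under Assumptions \ref{a1} and \ref{a2}, let $x_i(t)=x_0$ for $t\le\tau$ and $x_i(t+\tau)=J^t(x_i(t))$. Then every path $u$ satisfies
\[
\cC_{i,T}\le\cL_T(u)+\sqrt{2DT(\cL_T(u)+nU\cP_T(u))}.
\]
(ii) Let $m\ge5$, $\Omega=\Omega_m$ and $2\le V\le T$. For every deterministic algorithm on any graph, some sequence of monotone $1$-Lipschitz operators has $\OPT_T\le V$, while both $\cC_{1,T}$ and $\sum_{t\le T}\Gap^t(x_1(t))$ are at least $\frac14\sqrt{TV}$.
\end{theorem}
\textbf{Proof.} See Appendix H. \QEDA

Finally, we consider monotonicity, computation and communication. Note that (\ref{J}) has a unique solution for every $\frac12$-Lipschitz operator, monotone or not, because $z\mapsto\Pi_\Omega(x-F(z))$ is then a contraction. So the residual remains well defined in part (i) below.

\begin{theorem}\label{T4}
Let $n=2$, and let both edges be present at all times.\\
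(i) Let $\Omega=[-1,1]$ and $T=2^k-1$. For every randomized algorithm, some fixed sequence of $\frac12$-Lipschitz nonmonotone operators has $\OPT_T\le\sqrt k/2$ and $\E\,\cC_{1,T}\ge k/48$.\\
(ii) Consider trap and set problems on $[-1,1]^m$ with explicitly given rational polyhedral data. Suppose that a randomized algorithm runs in time polynomial in $m$, $T$ and the input length, and guarantees $\E\,\cC_{1,T}\le m^aT^{1/2-b}(1+\OPT_T)$ for some constants $a,b>0$. Then $\mathrm{NP}=\mathrm{RP}$.\\
(iii) There are absolute constants $c'>0$ and $m_0$ with the following property. If $m\ge m_0$, $\rho\ge1$, and a $\rho$-competitive algorithm on $\Omega_m$ uses messages of at most $B$ bits, then $B\ge c'2^m/\rho^2$.
\end{theorem}
\textbf{Proof.} See Appendix I. \QEDA

\section{Illustrative examples}\label{s5}

Both examples are computed exactly, with $\Omega=[-1,1]^2$ and $x_0=0$.

\textbf{Example 1.} Let $F^t(x)=(x^1,\,t^{-2}(x^2-1))$ for odd $t$, and $F^t(x)=(t^{-2}(x^1-1),\,x^2)$ for even $t$. Each problem is strictly monotone. The solutions alternate between $(0,1)$ and $(1,0)$, so $\Theta_T=\sqrt2(T-1)$ and the bounds of \cite{XLWZ} are not sublinear. Playing the previous solution costs at least $1/2$ at each step. On the other hand, $r^t(0)\le t^{-2}$, so $\OPT_T<2$. Theorem \ref{T1} gives $\E\,\cC_{i,T}\le2(1+2nU)$ for all $T$.

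\textbf{Example 2.} Take the trap problem with $\omega(v)=|v|$ and $\sigma=1$. By Lemma \ref{trap}, $r((\pm1,0))\le\varepsilon^2$, whereas $r(0)\ge\varepsilon/2$ and $\Gap(0)\ge\varepsilon$. If a convex function $M$ satisfies $c_1\Gap\le M\le c_2\,r$ with $c_1,c_2>0$, then $c_1\varepsilon\le M(0)\le c_2\varepsilon^2$. The quotient $c_2/c_1$ is thus unbounded as $\varepsilon\to0$. Hence Theorem \ref{T1} cannot be obtained by chasing a convex surrogate that lies between the gap and the residual.

\section{Conclusions}\label{s6}

Online monotone MEPs have been studied with all paths of approximate solutions as benchmarks. When agents can forward their functions and optimize globally, a randomly tilted work function gives a horizon-free guarantee for the resolvent residual. For $m\ge2$, its dependence on the dimension, the network and the benchmark is optimal up to constants. Randomization, monotonicity, long messages and heavy computation are each needed, in the senses of Theorems \ref{T3} and \ref{T4}. We have not treated noisy feedback, or benchmarks that are charged their gap instead of their residual. It would also be useful to identify nonlinear classes of bifunctions for which (\ref{alg}) can be computed efficiently.

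\section{Appendix}

\subsection*{A. Proof of Lemma \ref{flood}}

Call $\{kU+1,\dots,(k+1)U\}$ a window. If some agent is uninformed at the start of a window, then some edge of that window leaves the set of informed agents, so this set grows. Hence $n-1$ complete windows suffice. The first window that starts no earlier than $t$ starts by time $t+U-1$. All agents are therefore informed by the end of time $t+nU-2$.

\subsection*{B. Proof of Lemma \ref{prop}}

We omit the index $t$ and put $z=J(x)$.

(i) For $y\in\cX$, (\ref{J}) gives $f(z,y)\ge-Dr(x)$. Thus $-f(x,y)\le(nL+D)r(x)$. Since $g(z)\le0$, we also have $\|[g(x)]_+\|\le\|g(x)-g(z)\|\le nLr(x)$.

(ii) Let $d=x-y$ and $e=J(x)-J(y)$, so that $R(x)-R(y)=d-e$. By Lemma \ref{res},
\[
\langle d-e,d\rangle-\|d-e\|^2=\langle d-e,e\rangle\ge0 .
\]
The claim follows because $|r(x)-r(y)|\le\|d-e\|$.

(iii) Here $z=\Pi_\cX(x-F(z))$. Let $p=\Pi_\cX(x-F(x))$. Then $\|z-p\|\le\ell\|x-z\|$. Since the projection is firmly nonexpansive and $F$ is monotone on $\cX$,
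\[
\|z-p\|^2\le\langle F(x)-F(z),z-p\rangle\le\langle F(x)-F(p),z-p\rangle .
\]
So also $\|z-p\|\le\ell\|x-p\|$. The triangle inequality gives both comparisons.

\subsection*{C. Proof of Lemma \ref{key}}

The function $\Phi_0$ is finite and concave, and $-x$ is a supergradient at $\theta$ for every minimizer $x$. The minimizer is therefore unique wherever $\Phi_0$ is differentiable, which is almost everywhere.

We smooth the minimum. Fix a probability measure $\mu$ with support $\Omega$. For $\beta>0$, put
\[
\Phi_s^\beta(\theta)=-\frac1\beta\ln\int_\Omega e^{-\beta(W(x)+sr(x)-\langle\theta,x\rangle)}\,d\mu(x).
\]
Let $\pi=\pi_{s,\theta}$ be the probability measure whose $\mu$-density is proportional to this integrand, and set
\[
a(s,\theta)=\int r\,d\pi,\qquad b(s,\theta)=\int R\,d\pi .
\]
These functions are smooth in $(s,\theta)$. Differentiation under the integral sign gives $\partial_s\Phi_s^\beta=a$ and
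\begin{align*}
-\partial_sa&=\beta\,\mathrm{Var}_\pi(r)=\frac\beta2\iint(r(x)-r(y))^2\,d\pi(x)\,d\pi(y),\\
\operatorname{div}_\theta b&=\beta\operatorname{tr}\mathrm{Cov}_\pi(R(x),x)=\frac\beta2\iint\langle R(x)-R(y),x-y\rangle\,d\pi(x)\,d\pi(y).
\end{align*}
By (\ref{dom}), it follows that
\[
0\le-\partial_sa\le\operatorname{div}_\theta b,\qquad\|b\|\le a .
\]
The area of the unit sphere is $m$ times the volume of the unit ball. The divergence theorem therefore yields
\[
-\frac{d}{ds}\,\E_{\mathbb B}\,a\le\E_{\mathbb B}\operatorname{div}_\theta b=m\,\E_{\mathbb S}\langle b,\theta\rangle\le m\,\E_{\mathbb S}\,a=m\,\frac{d}{ds}\,\E_{\mathbb S}\,\Phi_s^\beta .
\]
Since $a$ is nonincreasing in $s$, we also have $\eta\,a(\eta,\theta)\le\Phi_\eta^\beta(\theta)-\Phi_0^\beta(\theta)$. Integrating the last display over $s\in[0,\eta]$ then gives
\begin{equation}\label{soft}
\E_{\mathbb B}\,a(0,\theta)\le\frac1\eta\,\E_{\mathbb B}[\Phi_\eta^\beta-\Phi_0^\beta]+m\,\E_{\mathbb S}[\Phi_\eta^\beta-\Phi_0^\beta].
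\end{equation}

Let $\beta\to\infty$. By continuity and the full support of $\mu$, we have $\Phi_s^\beta(\theta)\to\Phi_s(\theta)$ for every $\theta$. Whenever the minimizer is unique, $\pi_{0,\theta}$ converges weakly to the point mass at $x(\theta)$, so $a(0,\theta)\to r(x(\theta))$. All terms in (\ref{soft}) are bounded uniformly for $\beta>0$ and $\|\theta\|\le1$. Dominated convergence gives (\ref{keyineq}).

\subsection*{D. Proof of Theorem \ref{T1}}

Fix a realization of the problems. Let $\Phi^t(\theta)=\min_{x\in\Omega}\{W^t(x)-\langle\theta,x\rangle\}$. Let $\bar r^t$ be the average of $r^t$ at the minimizer, over $\theta$ in the unit ball.

For $\|\theta\|\le1$ and $v\in\Omega$, we have $\min_{x\in\Omega}\{\|x-v\|-\langle\theta,x\rangle\}=-\langle\theta,v\rangle$. So (\ref{W}) gives $\Phi^t(\theta)=-\langle\theta,x_0\rangle$ for $t\le\tau$, and
\[
\Phi^{t+\tau}(\theta)=\min_{v\in\Omega}\{W^t(v)+\eta r^t(v)-\langle\theta,v\rangle\}\quad\text{for }t\ge1 .
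\]
Lemma \ref{prop}(ii) allows us to apply Lemma \ref{key} to $(W^t,r^t,R^t)$. Hence
\begin{equation}\label{step}
\bar r^t\le\frac1\eta\,\E_{\mathbb B}[\Phi^{t+\tau}-\Phi^t]+m\,\E_{\mathbb S}[\Phi^{t+\tau}-\Phi^t].
\end{equation}

Let $t_1<\dots<t_k$ be the times up to $T$ in one residue class modulo $\tau$, and let $u$ be any path. Both averages of $\Phi^{t_1}$ vanish by symmetry. Inserting the points $u_{t_j}$ into (\ref{W}) and using the triangle inequality gives
\[
\Phi^{t_k+\tau}(\theta)\le\eta\sum_{j=1}^kr^{t_j}(u_{t_j})+\cP_T(u)-\langle\theta,u_{t_k}\rangle .
\]
The last term again has average zero. Summing (\ref{step}) over the class, and then over the at most $\tau$ classes, yields
\[
\sum_{t=1}^T\bar r^t\le\Big(\frac1\eta+m\Big)\big(\eta\cL_T(u)+\tau\cP_T(u)\big).
\]
With $\eta=\delta/m$, this shows that $\sum_{t\le T}\bar r^t\le\mathcal B_T$ for every realization.

By Assumption \ref{a3}, $\bar r^t=\E[r^t(x_i(t))\mid\mathcal F_t]$. This proves the bound in expectation, and (i) and (ii) follow by substituting $\delta$.

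For $s\in[0,1]$ we have $e^{\lambda s}\le1+(e^\lambda-1)s$. Consequently,
\[
\exp\Big(\frac\lambda D\,\cC_{i,T}-\frac{e^\lambda-1}D\sum_{t\le T}\bar r^t\Big),\qquad T=0,1,\dots,
\]
is a nonnegative supermartingale with respect to $(\mathcal F_{T+1})$, starting at $1$. By Ville's inequality, with probability at least $1-\nu$ it never exceeds $1/\nu$. Taking logarithms and using $e^\lambda-1\le\lambda(1+\lambda)$ proves (\ref{hp}).

\subsection*{E. Proof of Lemma \ref{trap}}

Write $F=F_\psi$ and $p(x)=x-F(x)\in\Omega$. For $x\in\Omega$, the contraction $z\mapsto\frac12(x+p(z))$ has a fixed point $z\in\Omega$. It satisfies $z+F(z)=x$, so $z=J(x)$ and $r(x)=\|F(z)\|$. The Lipschitz bound gives $\|F(x)\|\le2r(x)$. Monotonicity gives $\langle F(x)-F(z),F(z)\rangle\ge0$. Therefore
\[
\tfrac12\|F(x)\|\le r(x)\le\|F(x)\|.
\]

(i) Here $\|F(x)\|=\dist(x,K)$.

(ii) The point $y=x-\sigma\varepsilon e_m$ lies in $\Omega$, and $\sigma\varepsilon y^m\ge-\varepsilon^2\ge\varepsilon^2(\omega(y')-1)$. So $\sigma\varepsilon e_m\in\partial\psi(y)$. It follows that $p(x)=y$ and $F(x)=\sigma\varepsilon e_m$, whence $r(x)\ge\varepsilon/2$. Testing the gap with the point $(x',-\sigma)$ gives $\Gap(x)\ge\varepsilon$.

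(iii) The optimality of $p(x)$ gives $\|F(x)\|^2\le\psi(x)-\psi(p(x))\le\|w\|\,\|F(x)\|$. At $(v,0)$ both terms of $\psi$ vanish, so $(\varepsilon^2w',0)$ is a subgradient.

\subsection*{F. Proof of Lemma \ref{code}}

By comparing volumes, a maximal $\frac14$-separated subset of the ball of radius $\frac12$ in $\R^{m-2}$ has at least $2^{m-2}$ points. Keep exactly $2^{m-2}$ of them, and lift each point $p$ to the two vectors $(p,\pm\sqrt{1-\|p\|^2})$. For distinct lifted vectors $v,w$ we have $\|v-w\|\ge1/4$. Hence $\langle v,w\rangle\le31/32$ and $\frac12\|v+w\|\le\sqrt{63/64}<127/128$, which gives the last claim.

\subsection*{G. Proof of Theorem \ref{T2}}

\emph{The graph and the time structure.} Let the directed cycle $1\to2\to\dots\to n\to1$ be present at multiples of $U$, with no edges at other times. Divide time into \emph{blocks} of $d=(n-1)U$ steps, and keep the problem constant in each block. Information from agent 1 needs $n-1$ active times to reach agent $n$, and the last active time of a block is its final step. So the decisions of agent $n$ in a block depend only on earlier blocks and on the random bits of the algorithm.

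Group $N$ blocks into a \emph{stage}, and $m-1$ stages into a \emph{phase}. Use $q=\lfloor\cP/2\rfloor$ phases, and put
\[
Q=q(m-1)d\ge mnU\cP/16,\qquad T=QN.
\]
Fix a bijection $v\mapsto(b_1(v),\dots,b_{m-1}(v))$ from $\cU$ to $\{-1,1\}^{m-1}$. The paths below stay in the unit ball and are constant in each phase, so $\cP_T(u)\le2q\le\cP$. We draw the problems at random, with all choices independent. It suffices to bound the expected regret from below, since some realization then attains the bound.

\emph{Case 1: $\cL<Q$.} Let $N$ be even, $\varepsilon=1/N$, and
\begin{equation}\label{omega}
\omega(x')=128\max_{v\in\cU}\langle v,x'\rangle-127 .
\end{equation}
In the $j$th stage of a phase, choose a uniformly random \emph{test block} and a uniform sign $\xi_j$. The test block carries the set problem of
\[
K=\{x\in\Omega:\ \langle v,x'\rangle\le31/32\text{ for all }v\in\cU\text{ with }b_j(v)\ne\xi_j\}.
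\]
Every other block carries the trap $(\omega,\sigma,\varepsilon)$ with a fresh uniform sign $\sigma$.

During the phase, let the path stay at $(v,0)$, where $b_j(v)=\xi_j$ for all $j$. By Lemma \ref{code}, this point belongs to every test set of the phase. By Lemma \ref{trap}(iii), its residual in a trap is at most $128/N^2$. Thus $\cL_T(u)\le128Q/N$.

Now consider block $l\le N/2$ of a stage. With probability at least $1/2$, the test has not occurred earlier in the stage. Condition on this event, on the earlier blocks and on the random bits. The decisions of agent $n$ in block $l$ are then fixed, and the block is the test block with probability $1/(N-l+1)\in[1/N,1/2]$. Let $x$ be one of these decisions.
\begin{itemize}
\item If $\omega(x')\le0$, then with probability at least $1/4$ the block is a trap with $\sigma x^m\ge0$. The expected residual is at least $1/(8N)$.
\item Otherwise $\langle w,x'\rangle>127/128$ for some $w\in\cU$. With probability at least $1/(2N)$, the block is the test block and $b_j(w)\ne\xi_j$. Then $\dist(x,K)\ge3/128$. The expected residual is at least $3/(512N)$.
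\end{itemize}
Both values exceed $1/(200N)$. Each stage therefore costs at least $d\cdot\frac N2\cdot\frac12\cdot\frac1{200N}=d/800$ in expectation, and $\E\,\cC_{n,T}\ge Q/800$. Choose the least even $N$ with $128Q/N\le\min\{\cL,Q/1600\}$. The expected regret is at least
\[
Q/1600\ge(Q+\sqrt{Q\cL})/3200 .
\]

\emph{Case 2: $\cL\ge Q$.} We embed the random sign argument of \cite{BPS}. Let $N=\lfloor\cL/Q\rfloor$. The map $v/8\mapsto b_j(v)$ is $64$-Lipschitz on $\cU/8$. By McShane's theorem and truncation, it extends to a $64$-Lipschitz function $\tilde b_j:\R^{m-1}\to[-1,1]$. In each block of the $j$th stage, draw uniform signs $\xi$ and $\sigma$, and put
\[
\chi(x')=\frac34+\frac{\xi\,\tilde b_j(x')}{256},\qquad
\varphi(x')=\sqrt{\chi(x')^2-\min\{\|x'\|,1/8\}^2},\qquad
F(x)=x-\sigma\varphi(2x')e_m .
\]
Here $\chi$ is $\frac14$-Lipschitz with values in $[0.74,0.76]$. So $0.72\le\varphi\le0.76$, and the Lipschitz constant of $\varphi$ is at most $(0.76/4+1/8)/0.72<1/2$. Thus $F$ is the identity minus a nonexpansive map, and it is monotone and $2$-Lipschitz.

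The point $z=\frac12(x+\sigma\varphi(x')e_m)$ lies in $\Omega$ and solves $z+F(z)=x$. Hence
\[
r(x)=\tfrac12\sqrt{\|x'\|^2+(\varphi(x')-\sigma x^m)^2}.
\]
By the triangle inequality, the average of $r(x)$ over $\sigma$ is at least $\frac12\sqrt{\|x'\|^2+\varphi(x')^2}\ge\frac12\chi(x')$. Averaging also over $\xi$ gives $\E\,\cC_{n,T}\ge\frac38T$.

At the point $(v/8,0)$, the residual equals $\frac38+\xi b_j(v)/512$. In each phase, choose $v$ so that $b_j(v)$ is opposite in sign to the sum of the $N$ signs $\xi$ of stage $j$. Then $\cL_T(u)\le\frac38T\le\cL$. By H\"older's inequality and the second and fourth moments, a sum of $N$ independent signs has mean absolute value at least $\sqrt{N/3}$. Since $N\ge\cL/(2Q)$, the expected regret is at least
\[
\frac{Q\sqrt{N/3}}{512}\ge\frac{\sqrt{Q\cL}}{1300}\ge\frac{Q+\sqrt{Q\cL}}{2600}.
\]

The two cases prove the regret bound. For the ratio, take $\cL=1$ and $\cP=2$. Then $\OPT_T\le3$ and $\E\,\cC_{n,T}\ge2c\,mnU$.

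\subsection*{H. Proof of Theorem \ref{T3}}

(i) Put
\[
a_t=\|x_i(t)-u_t\|,\quad b_t=\|x_i(t+\tau)-J^t(u_t)\|,\quad d_t=\|R^t(x_i(t))-R^t(u_t)\|.
\]
Firm nonexpansiveness gives $d_t^2\le a_t^2-b_t^2$. All points involved lie in $\Omega$, so
\[
a_{t+\tau}^2-b_t^2\le2D\big(r^t(u_t)+\|u_{t+\tau}-u_t\|\big)\quad\text{for }t+\tau\le T,
\]
and $a_t^2\le D\|u_t-x_0\|$ for $t\le\tau$. Summing over each residue class gives $\sum_td_t^2\le2D(\cL_T(u)+\tau\cP_T(u))$. The claim follows from $r^t(x_i(t))\le r^t(u_t)+d_t$ and the Cauchy--Schwarz inequality.

(ii) Let $\varepsilon=\sqrt{V/(4T)}$, and let $S$ be the unit sphere of a four-dimensional subspace of $\R^{m-1}$. The algorithm is deterministic, so we can build the sequence step by step, knowing $x=x_1(t)$. Put
\[
S_x=\{v\in S:1-\langle v,x'\rangle\ge\varepsilon^2\},\qquad
\omega(y')=\max_{v\in S_x}\frac{\langle v,y'-x'\rangle}{1-\langle v,x'\rangle}.
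\]
The set $S_x$ is compact and nonempty. At time $t$, use the trap $(\omega,\sigma,\varepsilon)$ with $\sigma x^m\ge0$. Since $\omega(x')=0$, Lemma \ref{trap}(ii) gives $r^t(x)\ge\varepsilon/2$ and $\Gap^t(x)\ge\varepsilon$. Both sums are therefore at least $\varepsilon T/2=\frac14\sqrt{TV}$.

We claim that
\[
r^t((v,0))\le\frac{\varepsilon^2}{1-\langle v,x'\rangle}\quad\text{for all }v\in S .
\]
If $v\in S_x$, then $\omega(v)=1$, and the maximum is attained by $v$ itself. Lemma \ref{trap}(iii) gives the claim. If $v\notin S_x$, the right-hand side exceeds $1$, whereas $r^t\le1$ because $\psi$ is $1$-Lipschitz.

For $v$ uniform on $S$, the number $\langle v,x'\rangle$ is distributed as $\alpha s$. Here $0\le\alpha\le1$, and $s$ has density $\frac2\pi\sqrt{1-s^2}$ on $[-1,1]$. By symmetry,
\[
\E\frac1{1-\alpha s}=\E\frac1{1-\alpha^2s^2}\le\frac2\pi\int_{-1}^1\frac{ds}{\sqrt{1-s^2}}=2 .
\]
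So some $v\in S$ has $\sum_tr^t((v,0))\le2\varepsilon^2T=V/2$. The constant path at $(v,0)$ gives $\OPT_T\le1+V/2\le V$.

\subsection*{I. Proof of Theorem \ref{T4}}

(i) Say that time $t$ has \emph{level} $j\in\{1,\dots,k\}$ if it is an odd multiple of $2^{k-j}$. There are $2^{j-1}$ such times. At a time of level $j$, let $S_t$ be a uniformly random translate of $2^{-j}\mathbb Z$ and let $\sigma_t$ be a uniform sign, all independently. Put $F^t(x)=\frac{\sigma_t}2\dist(x,S_t)$. The residual vanishes on $S_t\cap\Omega$.

If $\sigma_tx\ge0$, then $x-F^t(z)\in\Omega$ for all $z$. Hence $r^t(x)=|F^t(J^t(x))|\ge|F^t(x)|-r^t(x)/2$, that is, $r^t(x)\ge\dist(x,S_t)/3$. Since $\E\,\dist(x,S_t)=2^{-j}/4$, every decision has expected residual at least $2^{-j}/24$. Summing over all times gives $\E\,\cC_{1,T}\ge k/48$.

It remains to bound $\OPT_T$ for every realization. Set $u_0=u_{2^k}=0$ and proceed by increasing level. For $t$ of level $j$, let $u_t$ be a point of $S_t$ nearest to $\frac12(u_{t-2^{k-j}}+u_{t+2^{k-j}})$. The displacement from this midpoint is at most $2^{-j-1}$, so all $u_t$ lie in $\Omega$. Put
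\[
H_j=2^j\sum_{l=1}^{2^j}\big(u_{l2^{k-j}}-u_{(l-1)2^{k-j}}\big)^2 .
\]
At level $j$, an increment $a$ splits into $a/2+d$ and $a/2-d$ with $|d|\le2^{-j-1}$. Thus $H_j\le H_{j-1}+1/4$, and $H_0=0$. By the Cauchy--Schwarz inequality, $\cP_T(u)\le\sqrt{H_k}\le\sqrt k/2$, while $\cL_T(u)=0$.

(ii) Take a 3-CNF formula with $m-1$ variables, in which each clause has three distinct variables. Encode truth values by $\pm1$. Let $T$ be a perfect square and $\varepsilon=T^{-1/2}$. Form a list of $M$ problems as follows. For each variable $j$ and each sign $\sigma$, include the trap with $\omega(x')=2|x^j|-1$. For each clause, include the set problem requiring that the sum of its three literals be at least $-1$. At each time, draw a problem uniformly from this list.

Suppose that the formula has a satisfying assignment $v$. By Lemma \ref{trap}, the constant path at $(v,0)$ gives $\OPT_T\le\sqrt m+2$.

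Call $x$ \emph{bad} if the sign vector of $x'$ does not satisfy the formula, where $0$ has sign $+1$. For a bad $x$, either $|x^j|\le1/2$ for some $j<m$, or the literals of some clause sum to less than $-3/2$. In the second case, the distance to the set of that clause exceeds $1/4$. In both cases, some problem on the list has $r(x)\ge\varepsilon/8$. The expected number of bad decisions of agent 1 is therefore at most
\[
8M\sqrt T\cdot m^aT^{1/2-b}(3+\sqrt m).
\]
This is at most $T/2$ for some $T$ polynomial in $m$ and $M$. With probability at least $1/2$, some decision then yields a satisfying assignment, which can be checked directly. Hence 3-SAT belongs to RP.

(iii) We use the set disjointness bound \cite{Raz}: a public-coin protocol that decides, with error at most $1/3$, whether two subsets of an $N$-element set intersect must exchange at least $c_0N$ bits, where $c_0>0$ is absolute.

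Let party $i\in\{1,2\}$ hold a set $A_i\subseteq\cU$ and simulate agent $i$. Empty sets can be announced first, so assume that both are nonempty. Define $\omega_i$ by (\ref{omega}) with $A_i$ in place of $\cU$. Let $T=\lceil(3120\rho)^2\rceil$ and $\varepsilon=T^{-1/2}$. At each time, public coins choose an agent $i$ and a sign $\sigma$ uniformly. That agent receives the trap $(\omega_i,\sigma,\varepsilon)$, and the other receives the zero bifunction.

Suppose that $v\in A_1\cap A_2$. The constant path at $(v,0)$ gives $\OPT_T\le129$, so $\E\,\cC_{1,T}\le130\rho$. Call $x$ \emph{bad} if $\min\{\omega_1(x'),\omega_2(x')\}\le0$. By Lemma \ref{trap}(ii), a bad decision has expected residual at least $\varepsilon/8$. The expected number of bad decisions of agent 1 is thus at most $1040\rho\sqrt T\le T/3$.

Party 1 takes its decision $x$ at a uniformly random time. With probability at least $2/3$, it is not bad. By Lemma \ref{code}, there is then a unique $w\in\cU$ with $\langle w,x'\rangle>127/128$, and $w\in A_1\cap A_2$. Party 1 sends $w$ whenever such a vector exists. The parties report an intersection only if both find $w$ in their sets, so they never err on disjoint sets.

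This protocol uses $\mathcal O(BT+m)$ bits, which must be at least $c_02^{m-1}$. For large $m$, it follows that $B\ge c'2^m/\rho^2$.

\end{document}
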